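\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\setlist{nosep}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{corollary}[assumption]{Corollary}
\newtheorem{lemma}[assumption]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathfrak A}
\newcommand{\B}{\mathsf B}
\newcommand{\LQ}{J^{\rm LQ}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{The Price of Restricted Feedback Planning:\\ A Sharp Factor Three for Quartic Control with Active Sensing}
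\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Planners for Gaussian belief models commonly optimize a fixed sensing schedule together with feedback that is affine in the belief mean. We determine how much this restriction can lose for linear dynamics, controlled observation precision, and quadratic-plus-quartic costs. Loss is measured by the cost in excess of the underlying LQG optimum. With convex sensing resources, one convex program gives a restricted plan within a factor three of the best fully adaptive policy. The bound holds for every horizon and dimension, and needs no stability assumption or initial actor. Adaptive sensing can gain the full factor. Nevertheless, no polynomial-time controller of any form can guarantee less than three unless NP${}={}$RP. For penalties of even degree $p$ the threshold is $(p-1)!!$. For arbitrary sets of sensing schedules the worst-case quartic gap is exactly $5+2\sqrt6$. The computational barrier comes from the choice of information: with passive sensing, stored polynomial policies of a degree independent of the model are $(1+\varepsilon)$-optimal.
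\end{abstract}

\begin{table}[h]
\centering\small
\caption{Worst-case ratios of excess cost \eqref{eq:excess} for quartic penalties. The computational lower bound assumes NP${}\ne{}$RP.}
\label{tab:summary}
\begin{tabular}{lccl}
\toprule
Sensing resources & Best restricted plan & Best polynomial-time controller & Theorems\\
\midrule
Passive & at most $3$ & $1+\varepsilon$ for every $\varepsilon>0$ & \ref{thm:upper}, \ref{thm:passive}\\
Convex & exactly $3$ & exactly $3$ & \ref{thm:upper}, \ref{thm:lower}\\
Arbitrary & exactly $5+2\sqrt6$ & not studied & \ref{thm:arbitrary}\\
\bottomrule
\end{tabular}
\end{table}

\section{Introduction}
A controller that pays for measurements can adapt both what it does and what it looks at. Optimal closed-loop planning anticipates both responses \citep{bt74}, and in general requires dynamic programming over beliefs. A standard compromise is \emph{restricted feedback planning}: fix the future sensing schedule, let future commands be affine in the belief mean, and optimize these finitely many parameters.

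\citet{huh26} uses such a planner as the reference for Bellman-gradient (BG) refinement, which corrects a trained actor and stores the result. On a thrust task with quartic penalties, the stored policies come within $0.53\%$ of that reference. The paper stresses that the reference is not known to be optimal. Its own accuracy theorem is local, with constants that may grow with the horizon. Two questions remain. How far can restricted planning be from the true closed-loop optimum? Can a richer executable policy, learned or replanned online, be guaranteed to come closer?

We answer both for linear Gaussian dynamics with unconstrained commands, a class containing that thrust task. The upper bound rests on the reduction
\begin{equation}
\text{adaptive policy}\xrightarrow{\text{average}}\text{schedule and two moments}\xrightarrow{\text{realize}}\text{restricted plan}.
\end{equation}
This reduction increases no quadratic cost and no convex sensing cost. Its output is Gaussian, so fourth moments grow by at most a factor three.

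Our central result is that this factor is both the exact value of adaptivity and the exact limit of efficient control. An adaptive sensor can hold many posterior means at nearly equal magnitudes, which removes their Gaussian tails. Finding the directions in which to do this is NP-hard. Thus, in the worst case, the restricted planner is as good as any polynomial-time combination of actor training, rollout correction, storage and replanning. Table~\ref{tab:summary} shows what changes when sensing is passive or nonconvex.

Sections~\ref{sec:model}--\ref{sec:guarantees} present the model, the planner and the theorems, and Section~\ref{sec:tasks} applies them to the benchmark tasks. The remaining proofs are in Technical Appendix~\ref{app:algorithm}--\ref{app:passive}.

\section{Related work and positioning}
\paragraph{Sensing and control with quadratic cost.}
For LQG with a separate sensing input, a deterministic schedule is optimal \citep{mpd67}. This separation underlies convex sensor design \citep{ts15} and control--sensing co-design \citep{tcpj21}. Discrete sensor selection is already inapproximable for Kalman filtering \citep{ywrs21}. More recently, \citet{bayer26} give an exact dual certificate for scalar LQG with controlled sensing, \citet{mz26} study performance gaps under bilinear observations, and \citet{ch26} bound mean covariances by deterministic surrogates. Each of these results concerns a quadratic criterion. With higher powers separation fails, and we quantify its failure exactly.

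\paragraph{Restricted feedback.}
Belief-space trajectory optimization finds locally optimal affine rules \citep{vdb12}. Purified outputs make affine design convex \citep{bbn06,sb10} and extend to nonlinear features \citep{sb09}. Existing suboptimality bounds include instance-wise dual bounds \citep{kwg11}, model-dependent bounds for certainty equivalence \citep{bmno26}, and dimension-dependent ratios in robust optimization \citep{bg12}. We know of no earlier universal ratio, or matching hardness threshold, for nonquadratic Gaussian control with active sensing.

\paragraph{Borrowed tools.}
Gaussian rounding of a second-moment relaxation, with its loss $\E|g|^p$, appears for static problems in \citet{kns10} and \citet{dtv11}. \citet{grsw16} proved that loss NP-hard to improve. We give a causal version of the rounding and a sensing policy that embeds their problem in control. Theorem~\ref{thm:arbitrary} combines decoupling of stochastic integrals \citep{garling86}, the random-path method for adaptivity gaps \citep{gns17}, and the sharp inequality of \citet{davis76}. The multiplier in Theorem~\ref{thm:passive} is built by the duality and conformal-mapping method of \citet{ei20}.

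\section{A Gaussian belief model with active sensing}\label{sec:model}
\subsection{Dynamics and cost}
The controller chooses an unconstrained command $u_t$ at dates $t=0,\ldots,T$ and a sensing action $a_t$ at dates $t<T$. The model is
\begin{equation}\label{eq:model}
X_{t+1}=A_tX_t+B_tu_t+b_t+\xi_{t+1},\qquad
Y_{t+1}=\Lambda_t(a_t)^{1/2}H_tX_{t+1}+\nu_{t+1}.
\end{equation}
The state $X_0$ and all noises are independent Gaussians, with $\xi_t$ centered and $\nu_t$ standard. Thus $H_tX_{t+1}$ is measured with precision $\Lambda_t(a_t)\succeq0$. The schedule $a=(a_0,\ldots,a_{T-1})$ must lie almost surely in a compact set $\A$, and it costs $c(a)\ge0$. The maps $c$ and $\Lambda_t$ are continuous.

A \emph{policy} chooses $(u_t,a_t)$ from the history $\F_t$ generated by $Y_1,\ldots,Y_t$ and an independent random seed. Fix an even integer $p\ge4$, require $\E|u_t|^p<\infty$, and put $z_t=(1,X_t,u_t)$. The cost is $J=J_2+J_p$, where
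\begin{equation}\label{eq:cost}
J_2=\E\Big[c(a)+\sum_{t=0}^Tz_t^\top Q_tz_t\Big],\qquad
J_p=\E\sum_{t=0}^T\sum_jd_{tj}\,(f_{tj}^\top z_t)^p,
\end{equation}
with $Q_t\succeq0$ and finitely many weights $d_{tj}>0$. Let $J^\star=\inf J$ and $\LQ=\inf J_2$, both over all policies. We compare \emph{excess costs}
\begin{equation}\label{eq:excess}
\Delta(\pi)=J(\pi)-\LQ,\qquad \Delta^\star=J^\star-\LQ.
\end{equation}
The subtraction prevents an unavoidable quadratic cost from making every policy look nearly optimal. Since $\LQ\ge0$, a bound $\Delta(\pi)\le K\Delta^\star$ with $K\ge1$ implies $J(\pi)\le KJ^\star$.

\begin{assumption}[Convex sensing]\label{ass:convex}
The set $\A$ and the cost $c$ are convex, and each $\Lambda_t$ is concave in the positive semidefinite order. Some $a^\circ\in\A$ makes every precision positive definite.
\end{assumption}
Sensing is \emph{passive} if, in addition, $\A=\{a^\circ\}$.

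\subsection{Information state and innovations}
Stack the initial and process noise into a standard Gaussian vector $\zeta$. Then $X_t=G_t\zeta+x_t$, where $G_t$ is fixed and $x_t$ is a fixed affine function of $u_0,\ldots,u_{t-1}$. By Bayes' rule, $X_t\mid\F_t\sim\N(m_t,P_t(a))$ under every policy, with
\begin{equation}\label{eq:cov}
P_t(a)=G_t\Big(I+\sum_{r<t}G_{r+1}^\top H_r^\top\Lambda_r(a_r)H_rG_{r+1}\Big)^{-1}G_t^\top.
\end{equation}
Let $\eta_1,\ldots,\eta_T$ be the normalized innovations, and let $\eta_{T+1}$ be the normalized residual $\zeta-\E[\zeta\mid\F_T]$. These are independent standard Gaussian vectors, and
\begin{equation}\label{eq:innov}
\zeta=\sum_{r=1}^{T+1}S_r(a)\eta_r,
\end{equation}
where $S_r$ is a bounded function of $a_0,\ldots,a_{r-1}$ that does not depend on the policy. For a nonrandomized policy, $(u_t,a_t)$ is a function of $\eta_1,\ldots,\eta_t$.

\subsection{Restricted plans and efficient controllers}
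A \emph{restricted plan} consists of a deterministic schedule and commands $u_t=k_t+K_tm_t$.

Complexity statements concern \emph{standard instances}, given by rational data of total length $L$. In a standard instance each $a_t$ ranges freely over tuples of positive semidefinite blocks of trace at most one. A $1\times1$ block is a sensor power in $[0,1]$, and a larger block is a steerable sensor. The maps $\Lambda_t$ are affine, $c$ is quadratic, and Assumption~\ref{ass:convex} holds with $a^\circ$ having blocks $I_n/(2n)$. Passive instances have no blocks.

An \emph{efficient controller} is a randomized algorithm that receives the instance, reads the observations to polynomially many digits, and outputs rational actions. Its total running time, offline and online, is polynomial in $L$. It may otherwise have any form.

\section{Moment-based feedback planning}\label{sec:method}
\subsection{Transferring an adaptive policy to a fixed schedule}
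\begin{lemma}[Moment transfer]\label{lem:transfer}
Let $\pi$ be a policy, and let $\bar a\in\A$ satisfy $P_t(\bar a)\preceq\E^\pi P_t(a)$ for all $t$. Then some restricted plan $\bar\pi$ with schedule $\bar a$ satisfies
\[
\E^{\bar\pi}z_t=\E^\pi z_t,\qquad \E^{\bar\pi}z_tz_t^\top\preceq\E^\pi z_tz_t^\top\qquad(0\le t\le T).
\]
Under Assumption~\ref{ass:convex} one may take $\bar a=\E^\pi a$, and then $c(\bar a)\le\E^\pi c(a)$.
\end{lemma}
\begin{proof}
Matrix inversion is operator convex and decreasing. Under Assumption~\ref{ass:convex}, \eqref{eq:cov} is therefore convex in $a$, and Jensen's inequality gives the last assertion.

Under $\pi$ put $\mu_t=\E X_t$, $\Sigma_t=\Cov X_t$, $C_t=\Cov(u_t,X_t)$ and $U_t=\Cov u_t$. Set $M_t=\Sigma_t-P_t(\bar a)$. Since $u_t$ is $\F_t$-measurable,
\[
\begin{pmatrix}M_t&C_t^\top\\C_t&U_t\end{pmatrix}\succeq
\begin{pmatrix}\Sigma_t-\E P_t(a)&C_t^\top\\C_t&U_t\end{pmatrix}
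=\Cov\begin{pmatrix}m_t\\u_t\end{pmatrix}\succeq0.
\]
Hence $K_t=C_tM_t^{+}$ satisfies $K_tM_t=C_t$ and $U_t-K_tM_tK_t^\top\succeq0$. Run the schedule $\bar a$ with
\[
\bar u_t=\E^\pi u_t+K_t(\bar m_t-\mu_t)+\delta_t,\qquad \delta_t\sim\N(0,U_t-K_tM_tK_t^\top),
\]
where the $\delta_t$ are independent and bars denote the new closed loop. Suppose $\bar X_t$ has mean $\mu_t$ and covariance $\Sigma_t$, as it does at $t=0$. Then $\bar m_t$ has mean $\mu_t$ and covariance $M_t$. Thus $(\bar X_t,\bar u_t)$ has the same first two moments as $(X_t,u_t)$, and \eqref{eq:model} continues the induction.

The new closed loop is affine in the independent variables $(\zeta,\nu,\delta)$. Setting $\delta=0$ therefore preserves the means and can only reduce the covariances. The result is a restricted plan.
\end{proof}

\subsection{A convex program}
Define the moment relaxation
\begin{equation}\label{eq:R}
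R(\pi)=J_2(\pi)+\sum_{t,j}d_{tj}\big(\E^\pi(f_{tj}^\top z_t)^2\big)^{p/2},\qquad R^\star=\inf_\pi R(\pi).
\end{equation}
Jensen's inequality gives $R\le J$. For a deterministic schedule with positive definite precisions, the controller can compute the purified observations
\[
\tilde y_{r+1}=\Lambda_r^{-1/2}Y_{r+1}-H_rx_{r+1}=H_rG_{r+1}\zeta+\Lambda_r^{-1/2}\nu_{r+1}.
\]
Write $R(a,\vartheta)$ for the value of \eqref{eq:R} under $u_t=v_t+\sum_{r<t}\Theta_{tr}\tilde y_{r+1}$, where $\vartheta=(v,\Theta)$.

\begin{proposition}[Convex form of the relaxation]\label{prop:convex}
Under Assumption~\ref{ass:convex}, $R(a,\vartheta)$ is jointly convex and its infimum is $R^\star$.
\end{proposition}
\begin{proof}
For each fixed vector $f$,
\begin{equation}\label{eq:second}
\E(f^\top z_t)^2=|\alpha(\vartheta)|^2+\sum_r\beta_r(\vartheta)^\top\Lambda_r(a_r)^{-1}\beta_r(\vartheta),
\end{equation}
with $\alpha,\beta_r$ affine and independent of $a$. The function $\beta^\top\Lambda^{-1}\beta$ is jointly convex and decreases in $\Lambda$. Hence \eqref{eq:second} is convex, and so is $R$.

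By Lemma~\ref{lem:transfer}, $R^\star$ is the infimum over restricted plans $\bar\pi$. Such a plan may use singular precisions $\Lambda_r=\Lambda_r(a_r)$. By the information form of the filter, it can be written as
\[
u_t=v_t+\sum_{r<t}\Theta'_{tr}\big(\Lambda_rH_rG_{r+1}\zeta+\Lambda_r^{1/2}\nu_{r+1}\big).
\]
Take $\Theta_{tr}=\Theta'_{tr}\Lambda_r$ and $a^\delta=(1-\delta)a+\delta a^\circ$. Concavity gives $\Lambda_r(a_r^\delta)\succ0$ and $\Lambda_r(a^\delta_r)\succeq(1-\delta)\Lambda_r$. It follows that $\Lambda_r\Lambda_r(a_r^\delta)^{-1}\Lambda_r\preceq\Lambda_r/(1-\delta)$, so
\begin{equation}\label{eq:shrink}
R(a^\delta,\vartheta)\le(1-\delta)^{-p/2}R(\bar\pi)+\delta c(a^\circ).
\end{equation}
Let $\delta\to0$.
\end{proof}

\begin{algorithm}[h]
\caption{Moment-based restricted planning}\label{alg:main}
\begin{algorithmic}[1]
\State Minimize $R(a,\vartheta)$ to additive accuracy $\varepsilon$.
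\State Keep the schedule and convert the commands to a restricted plan $\hat\pi$ by Lemma~\ref{lem:transfer}.
\State Store $(a_t,k_t,K_t)$. At run time, filter and apply $u_t=k_t+K_tm_t$.
\end{algorithmic}
\end{algorithm}

\section{Guarantees and matching lower bounds}\label{sec:guarantees}
Let $g$ be a standard normal variable and put $\kappa_p=\E g^p=(p-1)!!$, so that $\kappa_4=3$.

\subsection{A global guarantee}
\begin{theorem}[Restricted planning under convex sensing]\label{thm:upper}
Suppose Assumption~\ref{ass:convex} holds.
\begin{enumerate}[label=(\alph*)]
\item For every policy $\pi$, some restricted plan $\bar\pi$ has $J_2(\bar\pi)\le J_2(\pi)$ and $J_p(\bar\pi)\le\kappa_pJ_p(\pi)$.
\item The output of Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\Delta(\hat\pi)\le\kappa_p(\Delta^\star+\varepsilon),\qquad R(\hat\pi)-\varepsilon\le J^\star\le J(\hat\pi).
\end{equation}
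On standard instances it is computable in time polynomial in $L$ and $\log(1/\varepsilon)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $g'$ be an independent copy of $g$. Comparing binomial expansions term by term gives
\begin{equation}\label{eq:gauss}
\E(\mu+\sigma g)^p\le\E(\mu g'+\sigma g)^p=\kappa_p(\mu^2+\sigma^2)^{p/2}.
\end{equation}
Under a restricted plan $z_t$ is Gaussian, so $J_p\le\kappa_p(R-J_2)$. Lemma~\ref{lem:transfer} increases neither $J_2$ nor $R-J_2$, and $R-J_2\le J_p$ for every policy. This proves (a).

For (b), Proposition~\ref{prop:convex} and Lemma~\ref{lem:transfer} give $R(\hat\pi)\le R^\star+\varepsilon\le J^\star+\varepsilon$. Since $J_2(\hat\pi)\ge\LQ$,
\[
\Delta(\hat\pi)\le J_2(\hat\pi)-\LQ+\kappa_p\big(R(\hat\pi)-J_2(\hat\pi)\big)\le\kappa_p\big(R(\hat\pi)-\LQ\big).
\]
Technical Appendix~\ref{app:algorithm} bounds the running time.
\end{proof}

\begin{corollary}[Restricted feedback MPC]\label{cor:mpc}
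Start from a restricted plan. At each date, allow its remainder to be replaced by another feasible restricted plan whose conditional expected cost is no larger. The resulting controller costs no more than the initial plan. In particular, starting from $\hat\pi$ preserves the first bound in \eqref{eq:main}.
\end{corollary}
\begin{proof}
Let $V_t$ be the expected total cost, given $\F_t$, of following the plan held at date $t$ to the end. Then $\E[V_{t+1}\mid\F_t]\le V_t$, and $\E V_T$ is the controller's cost.
\end{proof}

\subsection{The factor cannot be improved}
\begin{theorem}[Adaptivity gap and computational threshold]\label{thm:lower}
Fix $1\le\alpha<\kappa_p$. The following hold for standard instances with a static state, one steerable sensor, no sensing cost, and a horizon depending only on $p$ and $\alpha$.
\begin{enumerate}[label=(\alph*)]
\item On some instance, every policy with a deterministic schedule has $\Delta>\alpha\Delta^\star$, even if its commands are nonlinear.
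\item Approximating $\Delta^\star$ within the factor $\alpha$ is NP-hard.
\item If an efficient controller achieves $\Delta\le\alpha\Delta^\star$ on all such instances, then NP${}={}$RP. If polynomial-size circuits that take the instance as an input do so, then NP${}\subseteq{}$P/poly.
\end{enumerate}
\end{theorem}
Technical Appendix~\ref{app:lower} gives the proof. Its instances have $\Delta^\star\ge1/2$, so the tolerance in \eqref{eq:main} does not affect the comparison. Part (c) covers online replanning. Its circuit version covers a compact policy trained at unlimited offline expense to serve a whole family of models.

Subtracting $\LQ$ is one of two ways to state the threshold. For the budgeted problem $\min\{J_p:J_2\le b\}$, Theorem~\ref{thm:upper}(a) gives the ordinary ratio $\kappa_p$, and all three lower bounds persist (Section~\ref{app:hardness}). A barrier also remains for the unnormalized total cost with scalar sensor powers.

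\begin{proposition}[No approximation scheme for the total cost]\label{prop:apx}
Let $p=4$. For some $\varepsilon_1>0$, approximating $J^\star$ within the factor $1+\varepsilon_1$ is NP-hard on standard instances with $T=1$ and only $1\times1$ sensing blocks.
\end{proposition}
The proof is in Section~\ref{app:apx}.

\subsection{Arbitrary sensing resources}
Discrete menus and switching costs rule out averaging the schedule. A universal bound survives. Let $\ell_p$ be the smallest positive zero of the probabilists' Hermite polynomial of degree $p$, and put
\[
\bar\kappa_p=\kappa_p/\ell_p^{\,p},\qquad\text{so that}\qquad\bar\kappa_4=3/(3-\sqrt6)^2=5+2\sqrt6.
\]
\begin{theorem}[Exact gap without convexity]\label{thm:arbitrary}
Without Assumption~\ref{ass:convex}, every policy $\pi$ admits a restricted plan $\bar\pi$ with $\Delta(\bar\pi)\le\bar\kappa_p\Delta(\pi)$. For every $\alpha<\bar\kappa_p$, there is an instance with finite $\A$ on which every policy with a deterministic schedule has $\Delta>\alpha\Delta^\star$.
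\end{theorem}
Technical Appendix~\ref{app:arbitrary} obtains $\bar\pi$ by freezing the sensing decisions and the command sensitivities along one rollout of $\pi$.

\subsection{Passive sensing and polynomial storage}
A \emph{degree-$D$ policy} takes each $u_t$ to be a polynomial of degree at most $D$ in $\eta_1,\ldots,\eta_t$. Put $\theta=\frac2\pi\arccos(1-2/p)$, so that $\theta=2/3$ for $p=4$.

\begin{theorem}[Approximation scheme for passive sensing]\label{thm:passive}
There is a constant $C_p$ such that, for every passive model and every $D\ge2$,
\[
\inf_{\deg\pi\le D}\Delta(\pi)\le\Big(1+C_p\big(D^{-1}\log D\big)^{\theta}\Big)\Delta^\star.
\]
For fixed $D$ and standard instances, a policy within $\varepsilon$ of this infimum is computable in time polynomial in $L$ and $\log(1/\varepsilon)$.
\end{theorem}
The proof is in Technical Appendix~\ref{app:passive}. Neither higher powers nor active sensing creates the barrier alone: the first admits this scheme, and for $J_p=0$ Theorem~\ref{thm:upper} solves the second to any accuracy.

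\section{Consequences for the benchmark tasks}\label{sec:tasks}
\paragraph{Thrust.}
Given its initial phase, the fitted nonquadratic thrust model of \citet{huh26} is passive with $p=4$. Restricted feedback MPC, solved globally or started from Algorithm~\ref{alg:main} with monotone acceptance, is within a factor three of the fitted-model optimum. Polynomial storage can reduce the factor to $1+\varepsilon$. Both conclusions persist as the horizon, the dimension or the effort anisotropy grows.

\paragraph{Docking.}
The docking precision is proportional to $[r_0^2+r_1^2/(1+\gamma a)]^{-1}$ with $\gamma>0$, which is concave in the power $a$. The scalar companion task has a cost of the form \eqref{eq:cost}. Theorem~\ref{thm:upper} applies to it once the hard thrust bound is removed or replaced by a penalty. With a bound $|u_t|\le\bar u$ retained, one may add the convex constraints $\E u_t^2\le\bar u^2$ to the relaxation. Lemma~\ref{lem:transfer} preserves them, so the relaxation still bounds every adaptive policy from below, without a belief grid.

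\section{Discussion and conclusion}
Under convex sensing, a fixed schedule with affine feedback matches the second moments of any adaptive policy. What adaptivity adds is control over the shape of the closed-loop distribution. For quartic costs this is worth at most a factor three, and no efficient method can secure a fixed part of that factor on all models. Local methods such as BG can still improve particular instances, and \eqref{eq:main} bounds how much improvement is available.

\paragraph{Scope.}
The results assume known linear dynamics, Gaussian noise, unconstrained commands and a sensing input separate from the command. They do not cover the nonlinear arm of \citet{huh26} or transfer to a plant. The tight hardness result uses a steerable sensor of growing dimension, and concerns the excess or budgeted cost. For the total quartic cost we show only that the threshold lies in $(1,3]$. The running time in Theorem~\ref{thm:passive} has an exponent that grows with the accuracy. We report no experiments.

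\appendix
\bigskip\noindent{\Large\bfseries Technical Appendix}\medskip

\noindent We write $|\cdot|$ for the Euclidean norm and $\norm{\cdot}_{L^q}$ for moment norms. The tangent-line bound $u^p\ge y^p+py^{p-1}(u-y)$ gives an estimate used three times below:
\begin{equation}\label{eq:envelope}
y^p-\frac{p^2y^{2p-2}}{4\lambda}\le\min_{u\in\R}\{\lambda(u-y)^2+u^p\}\le y^p\qquad(\lambda>0).\tag{$*$}
\end{equation}

\section{Running time of the convex program}\label{app:algorithm}
Here $\poly$ denotes a polynomial in $L$ and $\log(1/\varepsilon)$. Only the rational products $G_tG_r^\top$ enter \eqref{eq:second}, so $R$ and its gradient can be evaluated exactly in polynomial time. The zero command gives $R^\star\le2^{\poly}$. By \eqref{eq:shrink}, restricting $a$ to $(1-\delta)\A+\delta a^\circ$ with $\delta=2^{-\poly}$ costs at most $\varepsilon/2$. On that set $2^{-\poly}I\preceq\Lambda_t\preceq2^{\poly}I$.

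To bound $\vartheta$, let $q(\vartheta)$ be the sum of all terms $\E z_t^\top Q_tz_t$ and $\E(f_{tj}^\top z_t)^2$, with each $\Lambda_r$ in \eqref{eq:second} replaced by $I$. This is a rational convex quadratic, and $R\le2^{\poly}$ implies $q\le2^{\poly}$. A translation in the kernel of $\nabla^2q$ changes none of the affine maps $\alpha,\beta_r$, so it does not change $R$. The nonzero eigenvalues of $\nabla^2q$ are at least $2^{-\poly}$. We may therefore restrict to $|\vartheta|\le2^{\poly}$.

The remaining domain is a convex body with an exact separation oracle and an explicit inner ball, and $R\le2^{\poly}$ on it. The ellipsoid method \citep{gls88} finds a feasible $\varepsilon/2$-minimizer in polynomial time. The gains in Lemma~\ref{lem:transfer} then follow from rational Gaussian conditioning formulas. All closed-loop sensitivities are at most $2^{\poly}$, so polynomially many digits suffice to execute the plan within any further tolerance $\varepsilon$.\qed

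\section{Lower bounds under convex sensing}\label{app:lower}
For a rational matrix $F$ with $n$ columns put $\varrho=\varrho(F)=\min_{|x|=1}\norm{Fx}_p^p$. This is the $p$th power of the optimum of $\ell_p$ subspace approximation by a hyperplane. We use the following result.

\begin{theorem}[\citealp{grsw16}]\label{thm:grsw}
For every $1<\alpha'<\kappa_p$, it is NP-hard to distinguish $\varrho(F)\le\tau$ from $\varrho(F)>\alpha'\tau$, given $F$ and $\tau$.
\end{theorem}
The case $\varrho=0$ is a rank test. Otherwise $\varrho$ is at least inverse exponential in a polynomial of the input length, so we may rescale to ensure $\varrho\ge1$. Below, $o(1)$ refers to $k\to\infty$ and is uniform in $F$ and $\lambda$.

\subsection{The instance}
Fix an integer $k$ and a rational $\lambda\ge1$, and put $T=k^2$ and $s=\lambda k^3$. The state $X=(X^1,\ldots,X^k)\sim\N(0,sI_{kn})$ is static. The sensor has $H_t=I$ and $\Lambda_t(a_t)=a_t/(ks^2)$, where $a_t\succeq0$ and $\tr a_t\le1$. With $u=u_T$, the only cost is
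\[
\lambda|u-X|^2+\frac1k\sum_{i=1}^k\norm{Fu^i}_p^p.
\]
Write $m=m_T$ and $\Gamma=k^{-1}\sum_ta_t$. Then $sI-P_T=\Gamma(I+\Gamma/s)^{-1}$ and $\E|m|^2=\E\tr(sI-P_T)\le k$. If $\tr a_t=1$ at every date, then $\E|m|^2\ge k-k^2/s=k-1/(\lambda k)$. Since $J_2=\lambda(\E|u-m|^2+skn-\E|m|^2)$, it follows that $0\le\LQ-\lambda(skn-k)\le1/k$. Therefore
\begin{equation}\label{eq:tilde}
\tilde\Delta:=\lambda\E|u-m|^2+\lambda\big(k-\E|m|^2\big)+J_p
\quad\text{satisfies}\quad\Delta\le\tilde\Delta\le\Delta+1/k,
\end{equation}
and its three terms are nonnegative.

Under any policy, $m_{t+1}-m_t$ is conditionally centered Gaussian with covariance $P_t-P_{t+1}\preceq P_t\Lambda_tP_t$. Its trace is at most $1/k$. Hence $\E|m_t|^2\le t/k$ and $\E|m_{t+1}|^4\le\E|m_t|^4+(6t+3)/k^2$, which gives
\begin{equation}\label{eq:fourth}
\E|m|^4\le3k^2.
\end{equation}

\subsection{A balancing policy}
\begin{lemma}\label{lem:balance}
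Some policy with $u=m$ and $\tr a_t\equiv1$ has $\tilde\Delta\le(1+o(1))\varrho$.
\end{lemma}
\begin{proof}
Let $x$ be a unit vector attaining $\varrho$. At date $t$ choose a block $i_t$ minimizing $|m_t^i|$, and let $a_t$ be the projection onto $x$ in that block. At the end set $u=m$.

The $k$ measured directions are orthonormal and the prior is isotropic. Thus $m_t^i=y_t^ix$ for some $y_t\in\R^k$. At date $t$ only the coordinate $i_t$ moves, by $\sigma_tg_{t+1}$, where $\sigma_t^2\le1/k$ is $\F_t$-measurable and the $g_t$ are independent standard normal innovations. Put $\Psi=\max_t|y_t|^2$, which has all moments. A coordinate moves only when it is smallest in magnitude, so
\begin{equation}\label{eq:maxy}
\max_i|y_T^i|\le\sqrt{\Psi/k}+k^{-1/2}\max_t|g_t|.
\end{equation}
Expanding the squares gives
\[
\Psi\le\frac1k\sum_{t=1}^Tg_t^2+2\max_t|N_t|,\qquad N_t=\sum_{r<t}y_r^{i_r}\sigma_rg_{r+1}.
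\]
Let $q=p/2\ge2$. The chi-square moments bound the $L^q$ norm of the first term by $k+p/k$. Also $|y_r^{i_r}|\sigma_r\le|y_r|/k$. The Burkholder--Davis--Gundy and Minkowski inequalities give
\[
\norm{\max_t|N_t|}_{L^q}\le C\Big(\sum_{r<k^2}k^{-2}\norm{y_r}_{L^q}^2\Big)^{1/2}\le C\norm{\Psi}_{L^q}^{1/2},
\]
with $C$ depending only on $p$. Hence $\norm\Psi_{L^q}\le k+O(\sqrt k)$. Since $\norm{\max_t|g_t|}_{L^p}=O(\sqrt{\log k})$, \eqref{eq:maxy} yields $\E\max_i|y_T^i|^p\le1+o(1)$. Thus $J_p\le(1+o(1))\varrho$. The other two terms of \eqref{eq:tilde} total at most $1/k\le\varrho/k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:hardness}
\emph{Part (a).} Take $n=1$ and $F=1$, so that $\Delta^\star\le1+o(1)$. Under a deterministic schedule $m^i\sim\N(0,v_i)$, with $\bar v=k^{-1}\sum_iv_i\le1$. Apply \eqref{eq:envelope} with weight $\lambda k$ in each coordinate, and then Jensen's inequality:
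\[
\tilde\Delta\ge\lambda k(1-\bar v)+\kappa_p\bar v^{p/2}-C_{p,k}/\lambda.
\]
If $\lambda k\ge p\kappa_p/2$, the first two terms sum to at least $\kappa_p$. So $\Delta\ge\kappa_p-1/k-C_{p,k}/\lambda$. Choose $k$ large, and then $\lambda$ large.

\emph{Part (b).} For general $F$ take $\lambda=\norm{Fe_1}_p^p\ge\varrho$. For fixed $k$ the instance has polynomial size. By \eqref{eq:tilde}, every policy with $\tilde\Delta\le\kappa_p\varrho$ satisfies
\begin{equation}\label{eq:track}
\E|u-m|^2\le\kappa_p,\qquad\E|m|^2\ge k-\kappa_p.
\end{equation}
For such a policy $\E|u|^2\ge(1-o(1))k$, and so
\[
J_p\ge\frac\varrho k\sum_i\E|u^i|^p\ge\varrho\big(\E|u|^2/k\big)^{p/2}\ge(1-o(1))\varrho.
\]
With Lemma~\ref{lem:balance} this gives $\Delta^\star=(1+o(1))\varrho$. Fix a rational $\alpha'\in(\alpha,\kappa_p)$ and a large constant $k$, and apply Theorem~\ref{thm:grsw}.

\emph{Part (c).} Suppose a controller achieves $\Delta\le\alpha\Delta^\star$. Then $\tilde\Delta\le(\alpha+o(1))\varrho$, and \eqref{eq:track} holds for large $k$. Let $\mathcal E$ be the event that some block $u^i\ne0$ satisfies $\norm{Fu^i}_p^p\le\alpha'\varrho|u^i|^p$. Jensen's inequality gives
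\[
(\alpha+o(1))\varrho\ge J_p\ge\alpha'\varrho\,\big(k^{-1/2}\norm{u\mathbf 1_{\mathcal E^c}}_{L^2}\big)^p.
\]
By \eqref{eq:fourth}, \eqref{eq:track} and H\"older's inequality,
\[
\norm{u\mathbf 1_{\mathcal E^c}}_{L^2}\ge\norm m_{L^2}-\norm{m\mathbf 1_{\mathcal E}}_{L^2}-\norm{u-m}_{L^2}
\ge\sqrt k\big(1-(3\Pr\mathcal E)^{1/4}-o(1)\big).
\]
Thus $(3\Pr\mathcal E)^{1/4}\ge1-(\alpha/\alpha')^{1/p}-o(1)$. For a large constant $k$, the event $\mathcal E$ has probability bounded below by a positive constant.

Given $(F,\tau)$, simulate one episode. Accept if some $u^i\ne0$ satisfies $\norm{Fu^i}_p^p\le\alpha'\tau|u^i|^p$, which is an exact rational test. The test never accepts when $\varrho>\alpha'\tau$, and it accepts on $\mathcal E$ when $\varrho\le\tau$. Every observation coordinate contains independent unit Gaussian noise. A simulation with polynomially many digits therefore reproduces all digits read by the controller, except with exponentially small probability. Repetition gives a one-sided-error algorithm for the problem in Theorem~\ref{thm:grsw}, so NP${}={}$RP. For circuits, amplify the success probability and fix the random bits.\qed

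\paragraph{The budgeted problem.}
Take $b=\lambda(skn-k)+1/k$. The balancing policy satisfies $J_2\le b$, and every policy that does so has $J_p\le\tilde\Delta\le J_p+1/k$. The three arguments therefore apply with $J_p$ in place of $\Delta$.

\subsection{Proof of Proposition~\ref{prop:apx}}\label{app:apx}
MAX-CUT is APX-hard on cubic graphs \citep{ak00}. Hence, for some $\varepsilon_0\in(0,1)$, it is NP-hard to estimate the maximum cut of a cubic graph with $n$ vertices and edge set $E$ within $\varepsilon_0n$.

Give each vertex $i$ an independent static state $X^i\sim\N(0,s)$, observed once with precision $a^i/s^2$, where $a^i\in[0,1]$. A command $\mu^i$ is chosen at date $0$ and stored in the state. A command $u^i$ is chosen at date $1$. The vertex cost is
\[
(\mu^i-r-2r^3)^2+\lambda(u^i-X^i)^2+(\mu^i+u^i)^4.
\]
The posterior mean has variance $v(a^i)=a^i/(1+a^i/s)$. Given $a^i$, the optimal vertex cost is $\lambda(s-v(a^i))+\psi_\lambda(v(a^i))$, where
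\[
\psi_\lambda(v)=\min_\mu\Big\{(\mu-r-2r^3)^2+\E\min_w\big[\lambda w^2+(\mu+\sqrt v\,g+w)^4\big]\Big\}.
\]
For fixed $r$ the minimizing $\mu$ stay bounded. By \eqref{eq:envelope}, as $\lambda\to\infty$, $\psi_\lambda$ converges uniformly on $[0,1]$ to
\[
\psi(v)=\min_\mu\{(\mu-r-2r^3)^2+\mu^4+6\mu^2v+3v^2\}.
\]
Substituting $\mu=r+y$ gives
\[
\psi(v)=4r^6+r^4+6r^2v+3v^2+\min_y\big\{y^2(6r^2+4ry+y^2+1+6v)+12ryv\big\}.
\]
The last expression is at least $2(ry)^2-12|ry|$, so its minimizer has $|ry|\le6$. On that range it equals $6(ry)^2+12ryv+O(r^{-2})$, and its minimum is $-6v^2+O(r^{-2})$.

Choose integer constants $r$, then $\lambda\ge6r^2$, and then $s$, each sufficiently large. The optimal vertex cost is then within $\varepsilon_0/4$ of $K+(6r^2-\lambda)a^i-3(a^i)^2$, where $K=\lambda s+4r^6+r^4$. Take the convex sensing cost
\[
c(a)=\sum_{ij\in E}(a^i+a^j-1)^2+(\lambda-6r^2+3)\sum_ia^i.
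\]
Every vertex has degree three, so $J^\star$ is within $\varepsilon_0n/4$ of
\[
Kn+\min_{a\in[0,1]^n}\sum_{ij\in E}\big[a^ia^j+(1-a^i)(1-a^j)\big]=Kn+|E|-\mathrm{maxcut}.
\]
The equality holds because the sum is multilinear. Since $J^\star\le(K+2)n$, the choice $\varepsilon_1=\varepsilon_0/(4K+8)$ proves the claim.\qed

\section{Proof of Theorem~\ref{thm:arbitrary}}\label{app:arbitrary}
\begin{theorem}[\citealp{davis76}]\label{thm:davis}
If $\tau$ is a stopping time of a Brownian motion $\B$ and $\E\tau^{p/2}<\infty$, then $\ell_p^{\,p}\,\E\tau^{p/2}\le\E\B_\tau^p$. The constant is best possible.
\end{theorem}
By time change, the inequality holds for an $L^p$-bounded continuous martingale started at zero, with terminal value $M$ and total quadratic variation $V$ in place of $\B_\tau$ and $\tau$. For a constant $\mu$ it implies
\begin{equation}\label{eq:davis}
\ell_p^{\,p}\,\E(\mu^2+V)^{p/2}\le\E(\mu+M)^p.
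\end{equation}
Indeed, run an independent Brownian motion until the time $\tau_0$ at which it hits $\pm\mu$, and continue with the martingale multiplied by the same sign. The terminal value is $\pm(\mu+M)$ and the quadratic variation is $\tau_0+V$. Now use $\E\tau_0=\mu^2$ and Jensen's inequality.

\paragraph{Upper bound.}
By conditioning on its seed, assume $\pi$ is not randomized. Realize $\eta_r$ in \eqref{eq:innov} as the increment over $(r-1,r]$ of a Brownian motion $\B$ of matching dimension. Martingale representation gives
\[
u_t=\E u_t+\int_0^tU_t(\sigma)\,d\B_\sigma,
\]
and we set $U_t(\sigma)=0$ for $\sigma>t$. Every linear output has the form $f^\top z_t=\alpha+\beta^\top\zeta+\sum_j\gamma_j^\top u_j$, with coefficients that do not depend on the policy. Writing $\mu$ for its mean,
\[
f^\top z_t=\mu+\int_0^{T+1}Z(\sigma)\,d\B_\sigma,\qquad
Z(\sigma)=\beta^\top S_{\lceil\sigma\rceil}(a)+\sum_j\gamma_j^\top U_j(\sigma).
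\]
Put $V=\int_0^{T+1}|Z(\sigma)|^2d\sigma$.

Fix a sample point $\omega$ and define a policy $\pi^\omega$ for a fresh episode. It uses the deterministic schedule $a(\omega)\in\A$ and, in terms of its own innovations $\eta'_r$, the commands
\[
u'_t=\E^\pi u_t+\sum_{r\le t}\Big(\int_{r-1}^rU_t(\sigma,\omega)\,d\sigma\Big)\eta'_r.
\]
By \eqref{eq:innov}, the output $f^\top z_t$ under $\pi^\omega$ is Gaussian with mean $\mu$ and variance
\[
\sum_{r=1}^{T+1}\Big|\int_{r-1}^rZ(\sigma,\omega)\,d\sigma\Big|^2\le V(\omega).
\]
Now average over $\omega$. The second moment is at most $\mu^2+\E V=\E^\pi(f^\top z_t)^2$. By \eqref{eq:gauss} and \eqref{eq:davis}, the $p$th moment is at most $\bar\kappa_p\E^\pi(f^\top z_t)^p$. The mean sensing cost is unchanged. Hence
\[
\E_\omega\Delta(\pi^\omega)\le J_2(\pi)-\LQ+\bar\kappa_pJ_p(\pi)\le\bar\kappa_p\Delta(\pi),
\]
and some $\omega$ satisfies the same bound. Apply Lemma~\ref{lem:transfer} to $\pi^\omega$ with $\bar a=a(\omega)$. The resulting restricted plan has Gaussian outputs with the same means and no larger variances, so it costs no more.

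\paragraph{Sharpness.}
Fix $\varepsilon\in(0,1)$. By Theorem~\ref{thm:davis}, some $\tau$ has $\E\B_\tau^p<(1+\varepsilon)\ell_p^{\,p}\,\E\tau^{p/2}<\infty$. Truncating $\tau$ and rounding it upward changes both sides arbitrarily little. We may therefore assume $\tau\in\{h,2h,\ldots,Nh\}$.

Take $k$ blocks, each with $2N$ independent static $\N(0,2h)$ coordinates, and let $Z^i$ be the sum in block $i$. At each date $j<2N$, the $j$th coordinate of any block may be read with noise variance $2h$, at price $\lambda h$. A reading moves the posterior mean $\hat Z^i$ by an independent $\N(0,h)$ increment and lowers the posterior variance by $h$. Let $\tau_i$ be $h$ times the number of readings in block $i$. A schedule is admissible if
\begin{equation}\label{eq:adm}
\frac1k\sum_i\tau_i^{p/2}\ge(1-\varepsilon)\E\tau^{p/2}.
\end{equation}
The terminal cost is $\lambda|u-Z|^2+k^{-1}\sum_i(u^i)^p$. Each price cancels the corresponding variance reduction, so
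\[
\Delta=\lambda\E|u-\hat Z|^2+\frac1k\sum_i\E(u^i)^p.
\]
Under a deterministic schedule $\hat Z^i\sim\N(0,\tau_i)$. Then \eqref{eq:envelope} and \eqref{eq:adm} give $\Delta\ge(1-\varepsilon)\kappa_p\E\tau^{p/2}-O(1/\lambda)$.

An adaptive policy can run the rule $\tau$ independently in every block during the first $N$ dates, using its seed to fill in Brownian bridges. If \eqref{eq:adm} then fails, it reads every block at the last $N$ dates, which restores admissibility. It sets $u=\hat Z$. The failure probability tends to zero as $k\to\infty$, and the $\hat Z^i$ are uniformly bounded in $L^{2p}$. Its excess cost therefore tends to $\E\B_\tau^p$. For large $k$ and $\lambda$ the ratio exceeds $\bar\kappa_p(1-\varepsilon)/(1+\varepsilon)$.\qed

\section{Proof of Theorem~\ref{thm:passive}}\label{app:passive}
Let $\Pi_j$ be the projection onto Hermite polynomials of degree $j$ in $\eta=(\eta_1,\ldots,\eta_{T+1})$, and put $\mathsf T_w=\sum_jw^j\Pi_j$. By \citet{weissler79} and \citet{epperson89}, $\mathsf T_w$ is a contraction on complex $L^p$, in every dimension, for $w$ in the lens
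\[
\Omega=\{w\in\mathbb C:\ 1-|w|^2\ge(1-2/p)|1-w^2|\}.
\]

\begin{lemma}[A nearly contractive truncation]\label{lem:multiplier}
Let $e_D=\frac2\theta(D^{-1}\log D)^\theta+(2+\frac1\theta)D^{-2}$. There are real numbers $s_j$ with $s_0=s_1=1$ and $|s_j|\le1+e_D$ such that $\mathsf S=\sum_{j\le D}s_j\Pi_j$ has norm at most $1+e_D$ on real $L^p$.
\end{lemma}
\begin{proof}
The map $h(w)=(1+w)/(1-w)$ sends the interior of $\Omega$ onto the sector $|\arg h|<\pi\theta/2$. Thus $\chi=(h^{1/\theta}-1)/(h^{1/\theta}+1)$ maps it conformally onto the unit disk, with $\chi(0)=0$ and $\chi'(0)=1/\theta$.

Let $\phi(w)=\alpha+\beta w+w^{D+1}r(w)$ be a polynomial with $|\phi|\le1$ on $\Omega$. The Schwarz lemma gives $|\alpha|\le1$ and $|\beta|\le1/\theta$, and then
\[
|\phi(w)-\alpha-\beta w|\le(2+1/\theta)|\chi(w)|^{D+1}.
\]
For $0<\delta\le1$ we have $0\le\chi(1-\delta)\le\exp(-2(\delta/2)^{1/\theta})$. Evaluating at $w=1-\delta$ yields
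\[
|\alpha+\beta|\le1+\delta/\theta+(2+1/\theta)\exp\big(-2D(\delta/2)^{1/\theta}\big).
\]
This bound also holds for $\delta>1$, because $|\alpha+\beta|\le1+1/\theta$. The choice $\delta=2(D^{-1}\log D)^\theta$ gives $|\alpha+\beta|\le1+e_D$.

By the Hahn--Banach and Riesz theorems, the functional $\phi\mapsto\alpha+\beta$ is represented by a complex measure $\rho$ on $\Omega$ of total variation at most $1+e_D$. Its moments of orders $0$ and $1$ equal one, and those of order above $D$ vanish. Put $s_j=\operatorname{Re}\int w^jd\rho$. For a real polynomial $f$ we have $\mathsf Sf=\operatorname{Re}\int\mathsf T_wf\,d\rho$, which gives the norm bound. It extends to $L^p$ by density.
\end{proof}

Take a nonrandomized policy with commands $u$, and apply $\mathsf S$ to each coordinate. Each $\Pi_j$ preserves functions of $\eta_1,\ldots,\eta_t$, so $\mathsf Su$ is a degree-$D$ policy. With passive sensing, $\zeta$ is a fixed linear function of $\eta$, and $\mathsf S$ fixes affine functions. The new trajectory is therefore exactly $\mathsf Sz_t$, and
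\[
J_p(\mathsf Su)\le(1+e_D)^pJ_p(u).
\]
Orthogonality gives
\[
J_2(u)-\LQ=\big[J_2(\Pi_0u+\Pi_1u)-\LQ\big]+\sum_{j\ge2}\sum_t\E(\Pi_jz_t)^\top Q_t(\Pi_jz_t).
\]
The bracket is nonnegative and is unchanged by $\mathsf S$. Every other term is multiplied by at most $(1+e_D)^2$. Hence $\Delta(\mathsf Su)\le(1+e_D)^p\Delta(u)$, which proves the bound.

For the running time, express the policy in monomials of the purified observations. These are related to the innovations by a causal invertible linear map and have rational moments. For fixed $D$, the cost $J$ is then an explicit rational convex polynomial in polynomially many coefficients. Since $R\le J$, the radius bound and ellipsoid argument of Section~\ref{app:algorithm} apply, with $q$ the sum of the same second moments.\qed

\end{document}
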